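# Total Variation Minimization on Weighted Graphs via Polynomially Many Minima and Maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a weighted graph and its labeled nodes are fixed, total variation (TV) minimization maps labels to predictions, and each prediction is a nested minimum and maximum of labels. We ask how many such operations are needed. We prove that polynomially many in the number of nodes suffice, for every graph and arbitrary positive weights. The resulting circuit is exact for all real labels and performs no arithmetic. Equivalently, the side of a node in a minimum cut has polynomial-size monotone circuits as a function of the terminal labels. This extends a theorem of Beimel and Weinreb from stars to all graphs. It determines, up to polynomial overhead, which prediction rules TV minimization can express, and it gives exponential lower bounds on graph size for explicit rules. We also show that large weights can make a graph exponentially smaller.

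## I. Introduction

Many datasets come with a weighted graph whose edges join similar data points, while labels are known only on a small training set. TV minimization predicts the missing labels by the graph signal that matches the training set and has the smallest weighted sum of absolute differences along the edges. Jung, Hero, Mara, Jahromi, Heimowitz and Eldar [1] study this method through its dual, which is a network flow problem. They show that solutions jump only across saturated edges, and they compare the method with label propagation, which uses squared differences.

Suppose that the graph and the training set stay fixed and only the labels change, as in a sensor network. Label propagation is then a linear filter: one precomputed matrix maps labels to predictions. TV minimization is a different kind of filter. It splits into one minimum cut problem per signal level [2], [3] and commutes with increasing transformations of the labels [4]. It is therefore a stack filter [5], meaning that each prediction is a maximum of minima of labels. This expression can have exponentially many terms. We ask whether TV minimization has a counterpart of the precomputed matrix: *is there a fixed circuit of polynomially many minima and maxima that returns a solution for all labels?*

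Fast flow algorithms do not answer this question. On binary labels such a circuit is a monotone Boolean circuit, and monotone circuits can be far weaker than algorithms. Bipartite matching is itself a flow problem, yet it needs monotone circuits of exponential size [6], [7]. Hertrich and Sering [8] compute maximum flows by ReLU networks of polynomial size, but these networks add and subtract.

The closest earlier result is due to Beimel and Weinreb [9]. They construct polynomial-size monotone circuits for threshold functions with arbitrary nonnegative weights. This is the case of a star whose center is the only unlabeled node. As in their work, the main difficulty is that the weights can span exponentially many values. In a general graph there is a second difficulty: the labels also determine which sums of weights have to be compared.

Our approach uses a quantitative form of the saturation property in [1, Cor. 2]. Nearly saturated edges divide the graph into clusters, and we measure flows relative to a reference flow computed inside each cluster. Fixing edges scale by scale is a classical idea in network optimization [10]. We assemble the circuit through the correspondence between circuits and communication games [11]–[13]. One step absorbs a circuit with negations, in a way reminiscent of Berkowitz's treatment of slice functions [14].

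We make the following contributions.

- Theorem 7, our main result, shows that TV minimization on any weighted graph with $N$ nodes is computed by $N^{O(1)}$ minima and maxima. For rational weights the circuit can be built in polynomial time.
- Corollary 8 gives a single circuit for all training sets, and a circuit for TV denoising with absolute loss.
- Corollary 10 shows that graphs and monotone circuits express the same decision rules up to polynomial overhead. In particular, deciding bipartite matching by TV minimization on a fixed graph takes exponentially many nodes.
- Proposition 11 shows that large weights cannot be removed by adding polynomially many nodes. Thus Theorem 7 cannot be obtained by passing to an equivalent graph with small weights.

These results are structural. The exponent in Theorem 7 is large, and we do not propose the circuit as a practical solver.

**Outline.** Section II reduces the question to binary labels and integer weights. Section III describes the flows that certify nearly optimal cuts. Section IV builds the circuit. Section V derives the consequences for expressive power.

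## II. Problem Formulation

We write $[y]_l^m=\max\{l,\min\{m,y\}\}$ and set $\min\emptyset=+\infty$. A quantity is *polynomial* if it is at most $N^C$ for an absolute constant $C$.

### A. The Empirical Graph

Let $\mathcal G=(\mathcal V,\mathcal E,W)$ be a connected simple undirected graph with $N\ge2$ nodes, positive edge weights and weighted degrees $d_i$. Each edge gives two *arcs*, $a=(i,j)$ and $\bar a=(j,i)$, both of weight $W_a=W_{ij}$. For $S\subseteq\mathcal V$, let $\delta S$ be the set of arcs leaving $S$. For a function $c$ on arcs and a function $p$ on nodes, $c(\delta S)$ and $p(S)$ denote the corresponding sums.

A *flow* is a real function $f$ on arcs with $f_{\bar a}=-f_a$. Its net outflow at node $i$ is $\operatorname{div}f(i)=\sum_j f_{(i,j)}$.

### B. TV Minimization

Given labels $x_i\in\mathbb R$ on a nonempty training set $\mathcal M\subseteq\mathcal V$, TV minimization is the problem

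$$
\min_{y\in\mathbb R^{\mathcal V}}\ \|y\|_{\rm TV}:=\sum_{\{i,j\}\in\mathcal E}W_{ij}|y_i-y_j|
\quad\text{s.t. } y_i=x_i\ \text{ for } i\in\mathcal M. \tag{1}
$$

A *pattern* is a vector $b\in\{0,1\}^{\mathcal M}$. A set $S$ is *consistent* with $b$ if $S\cap\mathcal M=\{i:b_i=1\}$. Let $\omega(b)$ be the minimum of $W(\delta S)$ over consistent sets, and call the minimizers *minimum cuts*.

Let $S,S'$ be minimum cuts for patterns $b\le b'$. Then $S\cap S'$ is consistent with $b$, and $S\cup S'$ is consistent with $b'$. By submodularity of the cut function, $S\cup S'$ is a minimum cut for $b'$. Hence there is a largest minimum cut $S^*(b)$, and it grows with $b$. We record the standard level-set description of (1).

**Lemma 1.** *Problem (1) has a greatest solution $\hat x$. For every real $\lambda$, we have $\{v:\hat x_v\ge\lambda\}=S^*(b^\lambda)$, where $b^\lambda_i=1[x_i\ge\lambda]$.*

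*Proof.* The sets $S^*(b^\lambda)$ decrease from $\mathcal V$ to $\emptyset$, so they are the level sets of a feasible signal $\hat x$. Every feasible $y$ satisfies

$$
\|y\|_{\rm TV}=\int W(\delta\{y\ge\lambda\})\,d\lambda\ \ge\int\omega(b^\lambda)\,d\lambda=\|\hat x\|_{\rm TV}.
$$

If equality holds, almost every level set of $y$ is a minimum cut, and so $y\le\hat x$. ∎

The sets $S^*(b)$ depend on $W$ only through the signs of $\sum_e\zeta_eW_e$ for $\zeta\in\{-1,0,1\}^{\mathcal E}$. These sign conditions form a rational linear system, so some rational weights satisfy them. Given rational weights, the algorithm of Frank and Tardos [15] finds in polynomial time integer weights with the same signs and $O(|\mathcal E|^3)$ bits each. In Sections III and IV we may therefore assume that **the weights are positive integers of polynomial bit length**.

### C. Min-Max Circuits

A *min-max circuit* is a sequence of gates. Each gate is an input, or the minimum or maximum of two earlier gates. Its size is the number of gates.

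Thresholding commutes with minima and maxima. By Lemma 1, a circuit that computes $1[v\in S^*(b)]$ on all patterns computes $\hat x_v$ on all real labels. We allow the constants $0$ and $1$ during the construction. They can be eliminated afterwards, because $1[v\in S^*(b)]$ is not constant.

A gate *separates* a set $A$ of patterns from a set $B$ if it equals $1$ on $A$ and $0$ on $B$. If one of the sets is empty, a constant does this.

Suppose that $A=\bigcup_kA_k$ and $B=\bigcup_lB_l$, and that $H_{kl}$ separates $A_k$ from $B_l$ for all $k,l$. Then

$$
\max_k\min_l H_{kl}\quad\text{separates $A$ from $B$.} \tag{2}
$$

To *split by* a function of the pattern means to apply (2) with the pieces on which that function is constant. This costs polynomially many gates if the function has polynomially many values.

## III. The Flows of Nearly Optimal Cuts

Fix a pattern $b$ and a positive integer tolerance $\theta$. The *excess* of a consistent set and the *slack* of an arc are

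$$
e_b(S)=W(\delta S)-\omega(b),\qquad
s_a(b)=\min\{e_b(S):S\text{ consistent},\ a\in\delta S\}.
$$

By the max-flow min-cut theorem, there is a flow $f\le W$ with zero divergence outside $\mathcal M$ and $f(\delta S)=\omega(b)$ for every consistent $S$. Thus $e_b(S)=\sum_{a\in\delta S}(W_a-f_a)$, which gives

$$
f_a\ge W_a-s_a(b). \tag{3}
$$

**Definition 2.** An edge and its arcs are *light* if their weight is at most $2\theta$, and *heavy* otherwise. A heavy arc is *tight* if $s_a(b)\le\theta$. A heavy edge is *free* if neither of its arcs is tight. The *clusters* are the connected components formed by the free edges, and $\mathcal C_b(i)$ is the cluster containing $i$.

If $e_b(S)\le\theta$, then every arc of $\delta S$ is light or tight. In particular, $S$ is a union of clusters.

The next lemma gives an approximate flow that is determined separately within each cluster.

**Lemma 3.** *There is a reference flow $r=r(b)\le W$ that vanishes on light arcs, equals $W$ on tight arcs, and satisfies*

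$$
\sum_{i\notin\mathcal M}|\operatorname{div}r(i)|\le2N^2\theta. \tag{4}
$$

*Given $\mathcal G,\mathcal M,\theta$, its values on the arcs incident to $i$ can be computed in polynomial time from the set $\mathcal C_b(i)$ and the list of tight arcs incident to that set.*

*Proof.* By (3), $f_a>0$ on tight arcs, so no edge has two tight arcs. The prescribed values therefore define $r$ on all edges that are not free.

In each cluster, choose the values on its free edges, subject to $|r_a|\le W_a$, to minimize the sum of $|\operatorname{div}r|$ over its unlabeled nodes. This linear program depends only on the stated data. We solve it by a fixed deterministic polynomial-time algorithm.

One admissible choice is $r=f$ on all free edges. By (3), the resulting flow differs from $f$ by at most $2\theta$ on each of fewer than $N^2/2$ edges. It satisfies (4), and hence so does the optimal choice. ∎

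We next perturb the cut problem slightly. Its optimality conditions can be met by a flow close to $r$, with a correction given by node potentials.

**Lemma 4.** *Let $c\ge0$ be obtained from $W$ by lowering the weight of one arc by at most $\theta$. Let $p\in\mathbb R^{\mathcal V}$ satisfy $\|p\|_1\le\theta$. Suppose that $S$ minimizes $c(\delta S)+p(S)$ over consistent sets and that $e_b(S)\le\theta$. Put $R=6N^3\theta$. Then there are a flow $\varphi$ and potentials $\pi\in[0,NR]^{\mathcal V}$ such that:*

1. *$|\varphi_a-r_a|\le R$ for every arc $a$;*
2. *$\operatorname{div}\varphi(i)\le-p_i$ for $i\in S\setminus\mathcal M$, and $\operatorname{div}\varphi(i)\ge-p_i$ for $i\notin S\cup\mathcal M$;*
3. *$\varphi_a=c_a$ for $a\in\delta S$, and every arc $a=(i,j)$ whose ends lie on the same side of $S$ satisfies*

$$
\varphi_a=[\,r_a+\pi_i-\pi_j\,]_{-c_{\bar a}}^{c_a}. \tag{5}
$$

*Proof.* Let $\mathcal Q$ be the set of flows that satisfy item 2 and the *edge constraints*: $\varphi\le c$, with equality on $\delta S$.

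*The set $\mathcal Q$ is nonempty.* Add a source and a sink. Use arcs of infinite capacity from the source to the nodes labeled $1$, and from the nodes labeled $0$ to the sink. For unlabeled $i$, add an arc to the sink of capacity $p_i$ if $p_i>0$, and an arc from the source of capacity $-p_i$ otherwise. Then $S$ together with the source is a minimum cut. A maximum flow saturates the arcs leaving this cut and vanishes on those entering it. Its net flow on $\mathcal G$ lies in $\mathcal Q$.

*The set $\mathcal Q$ is close to $r$.* Move each edge value of $r$ to the nearest value allowed by the edge constraints, and call the result $r'$. Since the arcs of $\delta S$ are light or tight, each value changes by at most $2\theta$. Let $\nu_i\ge0$ be the amount by which $r'$ violates item 2 at $i$, with $\nu_i=0$ on $\mathcal M$. By (4),

$$
\sum_i\nu_i\le2N^2\theta+2N^2\theta+\theta\le5N^2\theta.
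$$

Take $\varphi^\circ\in\mathcal Q$. Decompose $\varphi^\circ-r'$ into cycles and simple paths that follow its direction on every edge, with the paths running from nodes of positive divergence to nodes of negative divergence. The paths with an end at $i$ carry at least $\nu_i$ in total. Let node $i$ mark a total amount $\nu_i$ on them. Keep each path with the larger of the amounts marked by its two ends, and add the kept paths to $r'$.

Every edge value and every divergence of the new flow lies between those of $r'$ and $\varphi^\circ$. The divergence at $i$ has moved by at least $\nu_i$. So the new flow lies in $\mathcal Q$. It differs from $r$ by at most $5N^2\theta+2\theta\le6N^2\theta$ on each edge.

*Potentials.* Let $\varphi$ be the Euclidean projection of $r$ onto $\mathcal Q$, using one coordinate per edge. Then $\|\varphi-r\|_2\le6N^2\theta\sqrt{|\mathcal E|}\le R$, which proves item 1. The constraints are linear, so the node constraints have Lagrange multipliers $\pi$. Thus $\varphi$ minimizes

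$$
\tfrac12\|\varphi-r\|_2^2-\sum_i\pi_i\operatorname{div}\varphi(i)
$$

under the edge constraints alone. Minimizing edge by edge gives (5).

Finally, sort the values of $\pi$ and shrink every gap larger than $R$ between consecutive values to exactly $R$. Consider an arc in (5) that runs from above such a gap to below it. Since $r_a+\pi_i-\pi_j>r_a+R\ge\varphi_a$, we have $\varphi_a=c_a\le r_a+R$. The new potential difference is at least $R$, so (5) still holds for this arc and its reverse. After a shift, all potentials lie in $[0,NR]$. ∎

## IV. A Min-Max Method

We build the circuit from coarse scales to fine scales. Put $\Lambda=4N^2+4$. The *scales* are the numbers $\eta=1,\Lambda,\Lambda^2,\dots$.

### A. Tests with a Margin

For arc capacities $c$ and a node $z$, define

$$
\Delta_b(c,z)=\min_{S\not\ni z}c(\delta S)-\min_{S\ni z}c(\delta S),
$$

where both minima run over sets consistent with $b$. This number measures how strongly $z$ prefers the label $1$.

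**Definition 5.** A *test at scale $\eta$* is a triple $(c,z,\tau)$ with $z\in\mathcal V$ and $\tau\in\{-2\eta,-\eta,\eta\}$. The capacities $c\ge0$ are obtained from $W$ by lowering one arc by some $t\in\{0,\eta,\dots,(\Lambda-2)\eta\}$. A gate *solves* the test if it separates

$$
Y=\{b:\Delta_b(c,z)\ge\tau+\eta\}\quad\text{from}\quad Z=\{b:\Delta_b(c,z)\le\tau\}.
$$

There are polynomially many tests at each scale.

To see the idea of the construction, take one pattern from $Y$ and one from $Z$. Walking from $z$ toward larger differences of their potentials leads to a labeled node whose input separates them. This works as long as their reference flows agree along the way. If the reference flows disagree, we locate an arc that is tight for only one of the patterns. That arc provides a test at the next coarser scale which separates them. Rule (2) carries out this reasoning for all pairs of patterns at once.

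### B. Passing to a Finer Scale

**Proposition 6.** *Let $\eta\le\Lambda\max_eW_e$ be a scale. Suppose that a circuit solves every test at scale $\eta'=\Lambda\eta$, or that $\eta\ge\max_eW_e$. Then any test at scale $\eta$ can be solved by adding polynomially many gates.*

*Proof.* Fix a test $(c,z,\tau)$ with sets $Y,Z$. If $z\in\mathcal M$, the input $b_z$ solves it. Assume that $z\notin\mathcal M$.

**Step 1: Cuts and tolerance.** Put $u=\eta/(8N^2)$. Define $h\in\mathbb R^{\mathcal V}$ by $h_z=\tau+\eta/2$ and $h_i=0$ for $i\ne z$. We use the node penalties

$$
p_i=h_i+2Nu\ \text{ if } b\in Y,\qquad p_i=h_i\ \text{ if } b\in Z.
$$

For each $b\in Y\cup Z$, fix a consistent minimizer $S(b)$ of $c(\delta S)+p(S)$.

For $b\in Y$, the best set containing $z$ beats every set without $z$ by at least $\eta/2-2N^2u=\eta/4$. For $b\in Z$, the best set without $z$ beats every set containing $z$ by at least $\eta/2$. Therefore

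$$
z\in S(b)\ \text{ for } b\in Y,\qquad z\notin S(b)\ \text{ for } b\in Z. \tag{6}
$$

Moreover, $\|p\|_1\le2\eta$. Comparing $S(b)$ with a minimum cut gives

$$
e_b(S(b))\le t+\|p\|_1\le\eta'. \tag{7}
$$

Consider the $N^2$ tolerances $\theta\in\{4\eta',8\eta',\dots,4N^2\eta'\}$. Call $\theta$ *good* for $b$ if no slack $s_a(b)$ lies in $(\theta-2\eta',\theta+2\eta']$. These intervals are disjoint and there are fewer than $N^2$ arcs, so every pattern has a good tolerance.

By (2), it suffices to fix $\theta$ and separate the patterns of $Y$ for which $\theta$ is good from $Z$. From now on, we use this $\theta$ in Section III for all patterns. For each node $i$, put

$$
Y_i=\{b\in Y:\theta\text{ is good for }b,\ i\in S(b)\},\qquad
Z_i=\{b\in Z:i\notin S(b)\}.
$$

By (6), our goal is to separate $Y_z$ from $Z_z$.

Call a function $\rho$ of the pattern *checked at $i$* if, for all values $y\ne y'$, the circuit has a gate separating $\{b\in Y_i:\rho(b)=y\}$ from $\{b\in Z_i:\rho(b)=y'\}$. Both orders of the two values are required.

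**Step 2: Tightness of every arc incident to $i$ is checked at $i$.** Light arcs are never tight, so constants suffice for them. If $\eta\ge\max_eW_e$, there are no other arcs.

Otherwise, let $a=(j,k)$ be a heavy arc with $i\in\{j,k\}$. Let $b\in Y_i$ and $b'\in Z_i$.

*Case 1: $a$ is tight for $b$ and not for $b'$.* Let $c'$ be $W$ with $a$ lowered by $\theta$.

Since $\theta$ is good for $b$, we have $s_a(b)\le\theta-2\eta'$. Thus some consistent set containing $j$ has $c'$-value at most $\omega(b)-2\eta'$. Sets without $j$ are unaffected by the change. Hence $\Delta_b(c',j)\ge2\eta'$.

Since $s_a(b')>\theta$, all sets consistent with $b'$ have $c'$-value at least $\omega(b')$. Also $j\notin S(b')$. This is clear if $i=j$. If $i=k$, then $j\in S(b')$ would make $a$ tight, by (7). Hence (7) gives $\Delta_{b'}(c',j)\le\eta'$.

The gate solving the test $(c',j,\eta')$ therefore separates the two sets.

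*Case 2: $a$ is tight for $b'$ and not for $b$.* Let $c'$ be $W$ with $a$ lowered by $\theta+2\eta'$.

Since $\theta$ is good for $b$, we have $s_a(b)>\theta+2\eta'$. So all sets consistent with $b$ have $c'$-value at least $\omega(b)$. Also $k\in S(b)$. This is clear if $i=k$. If $i=j$, then $k\notin S(b)$ would make $a$ tight. Hence (7) gives $\Delta_b(c',k)\ge-\eta'$.

For $b'$, some consistent set without $k$ has $c'$-value at most $\omega(b')-2\eta'$. Sets containing $k$ are unaffected. Hence $\Delta_{b'}(c',k)\le-2\eta'$.

The gate solving the test $(c',k,-2\eta')$ therefore separates the two sets.

In both cases the arc is lowered by a multiple of $\eta'$ that is at most $(4N^2+2)\eta'=(\Lambda-2)\eta'$ and at most $2\theta<W_a$. Both triples are thus tests at scale $\eta'$. Note that $c'$ is obtained from $W$ and not from $c$, so modifications do not accumulate across scales.

**Step 3: Checking the reference flow.** We use two closure rules.

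*(A) Any function of $q$ bits checked at $i$ can be checked at $i$ with $O(4^q)$ gates.* Split by the tuple of bits. Two pieces with different function values differ in some bit, and the gate for that bit separates them. In particular, negation is allowed.

*(B) Let the bit $\rho$ be checked at $i$ and the bit $\sigma$ at $j$. If $\rho(b)=1$ implies $j\in\mathcal C_b(i)$, then $\rho\wedge\sigma$ can be checked at $i$ with $O(1)$ gates.* Split by $\rho$. If its values differ, use the gate for $\rho$. If both are $0$, one piece is empty. If both are $1$, the values of $\sigma$ differ. By (7), $S(b)$ is a union of clusters, so these pieces lie in $Y_j$ and $Z_j$, respectively. The gate for $\sigma$ then separates them.

Fix $i$. Let $\rho_j^\ell$ indicate that $j$ can be reached from $i$ along at most $\ell$ free edges. The bits $\rho^0_j$ are constant, and

$$
\rho_j^{\ell+1}=\rho_j^\ell\ \vee\bigvee_{k:\{k,j\}\in\mathcal E}\big(\rho_k^\ell\wedge1[\{k,j\}\text{ is free}]\big).
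$$

By Step 2 and rule (A), freeness of $\{k,j\}$ can be checked at $k$. Induction with (A) and (B) now checks every $\rho_j^\ell$, for $\ell\le N$, at $i$. Rule (B) also checks at $i$ the bits $\rho_j^N\wedge1[a\text{ is tight}]$ for all arcs $a$ incident to $j$. Together, these bits encode the data required in Lemma 3.

For arcs $a$ and unlabeled nodes $i$, define the integers

$$
\gamma_a(b)=\Big[\Big\lfloor\frac{c_a-r_a}{u}\Big\rfloor\Big]_{-L}^{L},
\qquad
\beta_i(b)=\Big\lfloor\frac{-h_i-\operatorname{div}r(i)}{u}\Big\rfloor-N,
$$

where $L=R/u=48N^5\theta/\eta$ is an integer of order at most $N^9$. By (4), $|\beta_i|\le L$.

By Lemma 3, a polynomial-size Boolean circuit, possibly with negations, computes from the bits above the binary digits of $\beta_i$ and of $\gamma_a$ for all arcs $a$ incident to $i$. Apply (A) to each of its gates, and then to the $O(\log N)$ digits of each integer. With polynomially many gates, **$\beta_i$ and all $\gamma_a$ with $a$ incident to $i$ are checked at $i$**, for every unlabeled $i$.

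**Step 4: Integer certificates.** For each $b\in Y\cup Z$, apply Lemma 4 to $S(b)$. Its hypotheses hold by Step 1. Put

$$
P_j(b)=\begin{cases}
-\infty&\text{if } b\in Y\text{ and }j\notin S(b),\\
+\infty&\text{if } b\in Z\text{ and }j\in S(b),\\
\lfloor\pi_j/u\rfloor\in\{0,\dots,NL\}&\text{otherwise.}
\end{cases}
$$

For $b\in Y_i\cup Z_i$, the value $P_i$ is finite. For such $b$ and an arc $a=(i,j)$, define

$$
\psi_a(b)=\max\{-\gamma_{\bar a},\min\{\gamma_a,P_i-P_j\}\}. \tag{8}
$$

Item 3 of Lemma 4 says that

$$
\frac{\varphi_a-r_a}{u}=\max\Big\{-\frac{c_{\bar a}-r_{\bar a}}u,\ \min\Big\{\frac{c_a-r_a}u,\ \xi\Big\}\Big\}.
$$

Here $\xi=+\infty$ if $a$ leaves $S(b)$, $\xi=-\infty$ if it enters $S(b)$, and $\xi=(\pi_i-\pi_j)/u$ otherwise. The left side lies in $[-L,L]$ by item 1, so clipping the two bounds to $[-L,L]$ does not change the right side. Passing to (8) then changes each finite argument by at most $1$. Thus

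$$
|\psi_a-(\varphi_a-r_a)/u|\le1.
$$

Let $i$ be unlabeled and put $w=(-h_i-\operatorname{div}r(i))/u$. Sum over the at most $N-1$ neighbors of $i$ and use item 2. The sum $\sum_j\psi_{(i,j)}$ is at most $w-2N+(N-1)$ on $Y_i$, and at least $w-(N-1)$ on $Z_i$. Since $\beta_i=\lfloor w\rfloor-N$, we obtain

$$
\sum_j\psi_{(i,j)}<\beta_i\ \text{ on } Y_i,\qquad
\sum_j\psi_{(i,j)}>\beta_i\ \text{ on } Z_i. \tag{9}
$$

**Step 5: Following the potentials.** For $m,m'\in\{0,\dots,NL\}$, let

$$
Y_i(m)=\{b\in Y_i:P_i(b)=m\},\qquad Z_i(m')=\{b\in Z_i:P_i(b)=m'\}.
$$

We construct gates $H(i,m,m')$ separating these sets, for all nodes $i$, in order of decreasing $m-m'$.

If $i\in\mathcal M$, the input $b_i$ is such a gate, because $S(b)$ is consistent with $b$. Otherwise, list the neighbors of $i$ as $j_1,\dots,j_D$ and put

$$
T_\ell=\sum_{k\le\ell}\psi_{(i,j_k)}\in[-NL,NL].
$$

By induction on $\ell$, we separate

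$$
\{b\in Y_i(m):T_\ell=y\}\quad\text{from}\quad\{b\in Z_i(m'):T_\ell=y'\} \tag{10}
$$

for all integers $y<y'$ in $[-NL,NL]$. For $\ell=0$, one of the sets is empty.

For $\ell\ge1$, put $j=j_\ell$ and $a=(i,j)$. Split both sets by $(\gamma_a,\gamma_{\bar a},P_j)$. On each piece, (8) determines $\psi_a$ and hence $T_{\ell-1}$. Pieces for which $|T_{\ell-1}|>NL$ are empty. For a pair of remaining pieces, there are three cases.

- If the values of $\gamma_a$ or of $\gamma_{\bar a}$ differ, use Step 3.
- If $T_{\ell-1}$ is smaller on the first piece, use (10) for $\ell-1$.
- Otherwise, $\psi_a$ is smaller on the first piece, and (8) is the same nondecreasing function of $P_i-P_j$ on both. Let $n,n'$ be the two values of $P_j$. Then $m-n<m'-n'$, which excludes $n=-\infty$ and $n'=+\infty$. So the pieces lie in $Y_j(n)$ and $Z_j(n')$, with $n-n'>m-m'$. Use the gate $H(j,n,n')$, which has already been built.

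To obtain $H(i,m,m')$, split by $(\beta_i,T_D)$. Pieces that violate (9) are empty. If the two values of $\beta_i$ differ, use Step 3. If they agree, (9) shows that $T_D$ is smaller on the first piece, and (10) applies.

Finally, split $Y_z$ and $Z_z$ by $P_z$ and use the gates $H(z,m,m')$. Every index and every splitting function above has polynomially many values. The number of new gates is therefore polynomial. ∎

### C. The Circuit

**Theorem 7.** *There is an absolute constant $C$ with the following property. For every connected graph with $N\ge2$ nodes and positive real weights, and every nonempty training set, some min-max circuit of size at most $N^C$ computes the greatest solution of (1) for all real labels. For rational weights, the circuit can be constructed in time polynomial in the input length.*

*Proof.* Pass to integer weights as in Section II-B. Start at the smallest scale $\eta\ge\max_eW_e$ and apply Proposition 6 to all tests, scale by scale, down to $\eta=1$. There are polynomially many scales and polynomially many tests per scale. Gates from the previous scale are reused, so the total size is polynomial.

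A node $v$ belongs to $S^*(b)$ exactly when $\Delta_b(W,v)\ge0$. Otherwise $\Delta_b(W,v)\le-1$, because the weights are integers. Hence the gate solving the test $(W,v,-1)$ at scale $1$ computes $1[v\in S^*(b)]$. By Section II-C, it computes $\hat x_v$ on real labels.

The sets $S(b)$ and the potentials are needed only to prove correctness. The wiring depends only on comparisons between the listed index values and on the Boolean circuits in Step 3. It can therefore be generated in polynomial time. ∎

Exchanging minima and maxima gives the least solution. Two related problems follow by attaching leaves to the graph.

**Corollary 8.** *Fix a connected weighted graph.*

*(a) For fixed $\lambda_i>0$, a polynomial-size min-max circuit maps $x\in\mathbb R^{\mathcal V}$ to the greatest minimizer of $\|y\|_{\rm TV}+\sum_i\lambda_i|y_i-x_i|$.*

*(b) A polynomial-size min-max circuit maps any bounds $l\le m$ to the greatest minimizer of $\|y\|_{\rm TV}$ subject to $l\le y\le m$. In particular, one circuit solves (1) for all training sets.*

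*Proof.* For (a), attach to node $i$ a leaf labeled $x_i$, using an edge of weight $\lambda_i$.

For (b), attach two leaves labeled $l_i$ and $m_i$, each with weight $d_i$. They contribute a constant plus $2d_i\operatorname{dist}(y_i,[l_i,m_i])$. Since $2d_i>d_i$, every solution respects the bounds. To recover (1), set $l_i=m_i=x_i$ on $\mathcal M$ and use any interval containing all labels elsewhere. ∎

## V. What Can TV Minimization Express?

A graph *represents* a function $F:\{0,1\}^n\to\{0,1\}$ if each labeled node can be assigned a variable or a constant so that $\hat x_v=F$ at some node $v$. Theorem 7 turns such a graph into a monotone circuit. The converse uses geometrically decreasing weights, as in the P-completeness proof for maximum flow [16].

**Proposition 9.** *A Boolean function computed by a min-max circuit of size $q$ is represented by a graph with at most $q+2$ nodes.*

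*Proof.* We may assume that the two predecessors of every gate are distinct. Use one node per gate and two further nodes labeled $0$ and $1$. The inputs are the remaining labeled nodes. Join the $k$-th non-input gate by edges of weight $2^{-k}$ to its predecessors and to one constant: $0$ for a minimum and $1$ for a maximum. Add edges between labeled nodes to make the graph connected.

The edges from later gates to gate $k$ have total weight less than $2^{-k}$. In any solution, gate $k$ must therefore equal the median of its three designated neighbors. Otherwise, moving it toward that median would lower the TV. By induction, every node carries the value of its gate. ∎

**Corollary 10.** *For nonconstant monotone Boolean functions, the least number of nodes of a representing graph and the monotone circuit size are polynomially related. In particular, let $F$ decide from its adjacency matrix whether a bipartite graph on $n+n$ vertices has a perfect matching. Every graph representing $F$ has at least $2^{n^{1/3-o(1)}}$ nodes, whatever its weights.*

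*Proof.* The first claim combines Theorem 7 and Proposition 9. By [7, Thm. 1], monotone circuits for $F$ have size at least $2^{n^{1/3-o(1)}}$. ∎

We finally show that large weights add expressive power. A *real monotone span program* consists of a target vector and a list of real vectors, each tagged with a variable. It accepts when the target lies in the span of the vectors whose variables equal $1$. Its size is the length of the list.

Robere, Pitassi, Rossman and Cook [17] give functions $F_n$ of $n$ variables that have monotone circuits of size $n^{O(1)}$ but need real monotone span programs of size $2^{n^{\Omega(1)}}$.

**Proposition 11.** *The functions $F_n$ are represented by weighted graphs with $n^{O(1)}$ nodes. Every representing graph with integer weights has total weight $2^{n^{\Omega(1)}}$. In particular, every unweighted representing graph has $2^{n^{\Omega(1)}}$ nodes.*

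*Proof.* The first claim is Proposition 9. For the others, we turn a representing graph with integer weights into a span program of size at most $8\sum_eW_e$.

For each $i\in\mathcal M$, put $k_i=d_i+1$. Join $i$ to a new sink by an arc of capacity $k_i$, and attach $2k_i$ unit sources to $i$. These sources are *active* if $b_i=1$. The maximum flow from the active sources to the sink equals

$$
\min_{S\subseteq\mathcal V}\ W(\delta S)+\sum_{i\in\mathcal M\cap S}k_i+\sum_{i\in\mathcal M\setminus S}2k_ib_i. \tag{11}
$$

Since $k_i>d_i$, every minimizer is consistent with $b$. The last two sums are constant on consistent sets, so the minimizers are exactly the minimum cuts.

Attach one more unit source $o$ to the output node $v$. Activating it adds $1[v\notin S]$ to (11). The flow value is therefore unchanged exactly when $v\in S^*(b)$.

In a network with integer capacities, the maximum flow from a set of unit sources is the rank function of a gammoid. Gammoids are representable over $\mathbb R$ [18]. Hence we can assign real vectors to the sources so that every flow value is the dimension of the corresponding span. Then $v\in S^*(b)$ exactly when the vector of $o$ lies in the span of the active vectors.

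Delete the vectors of nodes with constant label $0$, and take the quotient by the span of those with constant label $1$. The resulting span program has size at most $\sum_{i\in\mathcal M}2k_i\le8\sum_eW_e$. ∎

## VI. Conclusion

On every weighted graph, TV minimization can be compiled into a polynomial number of minima and maxima. Weighted graphs and monotone circuits therefore express the same decision rules up to polynomial overhead, and exponential lower bounds for monotone circuits carry over to graphs. The proof rests on the flow duality emphasized in [1]: wherever two label patterns push a node in opposite directions, a disagreement about a nearly saturated edge can be detected at a coarser scale.

Three questions remain open. The first is the optimal exponent in Theorem 7, in particular for grids. The second concerns depth. Span programs simulate monotone formulas, so the functions $F_n$ show that weighted graphs can require min-max circuits of depth $N^{\Omega(1)}$. We do not know whether unweighted graphs can. The third is whether thresholded $p$-Laplacian interpolation of binary labels has polynomial-size monotone circuits for every fixed $p>1$ and arbitrary weights. Theorem 7 settles $p=1$, and [9] settles $p=2$.
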